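# Lower Bounds for All Semidefinite Relaxations of the Tensor Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor trace norm is a natural convex surrogate for rank, but it is NP-hard to compute and must itself be relaxed. We bound, without any complexity assumption, what a semidefinite program with a data-independent feasible set can achieve. Fix the order $K\ge3$ and let every mode have dimension $d$. Every semidefinite relaxation of size $N$ of the trace norm ball has Gaussian width
$$\Omega\big(d^{K/4}(\log N)^{-(K-2)/4}(\log d)^{-1/2}\big),$$
whereas the ball has width $O(\sqrt d)$. For even $K$ this is sharp up to a power of $\log d$, from polynomial to exponential $N$. Up to logarithmic factors, it follows that polynomial size programs cannot approximate the trace norm within a factor better than $d^{(K-2)/4}$, and that a norm represented by such a program needs $d^{K/2}$ Gaussian measurements to recover some rank-1 tensor. The main tool is a theorem on positive semidefinite matrix functions on the Boolean cube: after sufficient smoothing, they are exponentially close to squares of low-degree polynomials.

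## 1 Introduction

Low-rank matrices can be learned efficiently by penalizing the trace norm. For tensors of order $K\ge3$, both the trace norm and its dual, the spectral norm, are NP-hard to compute [2]. One remedy is to unfold the tensor into a matrix. The balanced unfolding recovers a rank-1 tensor from $O(d^{\lceil K/2\rceil})$ Gaussian measurements [4], far more than its $O(Kd)$ parameters.

Cheng et al. [1] keep the tensor trace norm and approximate its dual instead. They show that an $\alpha$-approximate spectral norm oracle lets generalized conditional gradient approach the optimal objective within a factor $1/\alpha$. Replacing $K-2$ Euclidean balls by polytopes, they obtain $\alpha=\Omega((\log d/d)^{(K-2)/2})$ in polynomial time; see also [3]. They point out that a volume argument rules out better polytopes.

That argument does not address other convex relaxations. Both the polytopal scheme and the unfoldings are semidefinite programs, so we ask how far *any* semidefinite program of a given size can improve on them. For fixed $K\ge3$ and a data-independent feasible set of size $N$, we prove the following.

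- The approximation factor satisfies $\alpha=O\big(\sqrt{\log d}\,(\log N/d)^{(K-2)/4}\big)$. Thus at polynomial size the exponent in [1] can at best be halved, and a constant factor requires $N=\exp(d^{1-o(1)})$.
- For polynomial $N$, norm minimization needs $d^{K/2}/\mathrm{polylog}(d)$ Gaussian measurements for some rank-1 tensor. At even order, the balanced unfolding is therefore optimal for this task up to logarithmic factors.

Both claims follow from one bound on Gaussian width (Theorem 3). Section 2 defines the model, Section 3 presents the method, and Section 4 applies it to tensors. Section 5 discusses earlier work. Proofs are in Appendices A and B.

## 2 Semidefinite Relaxations

Let $K\ge3$, $d_1,\dots,d_K\ge2$ and $n=\prod_kd_k$. We identify $\mathbb R^{d_1\times\cdots\times d_K}$ with $\mathbb R^n$. Logarithms are natural unless a base is shown, $\boxtimes$ is the Kronecker product, and asymptotic notation treats $K$ as fixed.

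Let $\mathsf A$ be the set of tensors $\mathbf u_1\otimes\cdots\otimes\mathbf u_K$ with unit factors. The trace norm ball is $\mathsf B=\mathrm{conv}(\mathsf A)$, and the spectral norm is $\|\mathcal A\|_2=\max_{\mathcal W\in\mathsf B}\langle\mathcal A,\mathcal W\rangle$. The Gaussian width of a set $\mathsf C$ is
$$w(\mathsf C)=\mathbb E\sup_{\mathcal W\in\mathsf C}\langle\mathcal G,\mathcal W\rangle,$$
where $\mathcal G$ has i.i.d. standard normal entries. Unit vectors satisfy $\|\bigotimes_k\mathbf u_k-\bigotimes_k\mathbf v_k\|_{\mathsf F}^2\le\sum_k\|\mathbf u_k-\mathbf v_k\|_2^2$, so the Sudakov–Fernique inequality gives
$$w(\mathsf B)\le\textstyle\sum_k\sqrt{d_k}.\tag{1}$$

Write $\mathbb S^N_+$ for the cone of real positive semidefinite $N\times N$ matrices. A set $\mathsf C$ has a **lift of size $N$** if $\mathsf C=\pi(\mathbb S_+^N\cap\mathsf L)$ for an affine subspace $\mathsf L$ and an affine map $\pi$. We assume no symmetry, and no bound on the coefficients or on the time needed to find them.

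Affine images preserve the size of a lift, and intersections add sizes. The trace norm ball of $a\times b$ matrices is $\{2Z_{12}:Z\in\mathbb S_+^{a+b},\ \operatorname{tr}Z=1\}$, where $Z_{12}$ is the off-diagonal block. In particular, the Frobenius ball in $\mathbb R^n$ has a lift of size $n+1$.

**Example 1** (Polytopal approximation). Let $\mathcal P_1,\dots,\mathcal P_t$ be the products of polytope vertices that [1] uses in modes $3,\dots,K$. That oracle maximizes a linear function over
$$\Big\{\textstyle\sum_jM_j\otimes\mathcal P_j:\ \sum_j\|M_j\|_{\rm tr}\le1\Big\}.$$
This set lies between $\alpha\mathsf B$ and $\mathsf B$, and has a lift of size $(d_1+d_2)t$.

**Example 2** (Balanced unfolding and its higher levels [5, 6]). Let $K$ be even, all $d_k=d$, and $1\le\ell\le d$. Let $E_i$ map a symmetric tensor of order $\ell$ on $\mathbb R^d$ to its $i$-th slice, a symmetric tensor of order $\ell-1$. In the normalized monomial bases, $E_i\mathbf e_\mu=\sqrt{\mu_i/\ell}\,\mathbf e_{\mu-1_i}$. Hence $\sum_iE_i^\top E_i=I$ and $\sum_iE_iE_i^\top=\frac{d+\ell-1}{\ell}I$. Define
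$$L(\mathcal A)=\sum_{i_1,\dots,i_K}\mathcal A_{i_1,\dots,i_K}\,E_{i_1}\boxtimes\cdots\boxtimes E_{i_{K/2}}\boxtimes E^\top_{i_{K/2+1}}\boxtimes\cdots\boxtimes E^\top_{i_K}.$$
For $\ell=1$ this is the balanced unfolding, up to transposition.

The set $\mathsf C=\{L^*(Z):\|Z\|_{\rm tr}\le1\}$ has a lift of size $N=2d^{K\ell}$. It contains $\mathsf A$, because $\langle\mathbf u^{\otimes(\ell-1)},E_i\mathbf u^{\otimes\ell}\rangle=u_i$ for unit $\mathbf u$. A Gaussian series $\sum_jg_jM_j$ of $a\times b$ matrices has expected spectral norm at most $\sqrt{2v\log(a+b)}$, where $v$ bounds the norms of $\sum_jM_jM_j^\top$ and $\sum_jM_j^\top M_j$ [7]. Therefore
$$w(\mathsf C)=\mathbb E\|L(\mathcal G)\|_2\le\sqrt{2\log N}\,(2d/\ell)^{K/4}.\tag{2}$$

## 3 Low-Degree Square Roots

A semidefinite program certifies its value on an objective $\mathbf y\in\{\pm1\}^n$ by a dual solution $Q(\mathbf y)\succeq0$. The dependence of $Q$ on $\mathbf y$ can be very complicated. We show that smoothing makes it simple, in a form that displays its positivity.

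A scalar or matrix function on $\{\pm1\}^n$ has a unique multilinear expansion $f(\mathbf y)=\sum_{S\subseteq[n]}\hat f_S\,\mathbf y^S$, where $\mathbf y^S=\prod_{i\in S}y_i$. We also use this expansion to evaluate $f$ inside the cube. The noise operator is $T_\rho f(\mathbf y)=f(\rho\mathbf y)$. We write $\|f\|_{L^p}=(\mathbb E\|f(\mathbf y)\|_{\mathsf F}^p)^{1/p}$ for uniform $\mathbf y\in\{\pm1\}^n$.

**Theorem 1.** *Let $n\ge3$, $\rho=1/(101\sqrt{\log n})$, and $Q:\{\pm1\}^n\to\mathbb S_+^N$. For every integer $D\ge0$ there is a matrix polynomial $R$ of degree at most $D$, with $N$ columns, such that*
$$\|T_\rho Q-R^\top R\|_{L^2}\le4N\,2^{-D}\,\|\operatorname{tr}Q\|_{L^2}.$$

Truncating the expansion of $T_\rho Q$ would give a similar error, but would lose positivity. Our proof takes square roots one variable at a time. Each step doubles the size of the matrix, and the noise keeps a Schatten norm from increasing.

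Once the certificate has low degree, we can evaluate it at an objective in which a feasible point $\mathbf x$ has been planted. If low-degree polynomials cannot detect the planting, the certified value stays of the same order. Positivity then forces that value to be large.

**Theorem 2.** *Let $n\ge3$, $N\ge2$ and $q=2\lceil\log_2(4N^2)\rceil$. Let $\mathbf x,\mathbf x'$ be i.i.d. random unit vectors in $\mathbb R^n$ with finite support. Suppose $\theta>0$ is such that $\theta\mathbf x$ always lies in $[-1,1]^n$ and*
$$\sum_{k=0}^{q}\frac{\theta^{2k}}{k!}\,\mathbb E|\langle\mathbf x,\mathbf x'\rangle|^k\le2.\tag{3}$$
*If $\mathsf C$ has a lift of size $N$ and contains $\mathbf 0$ and the support of $\mathbf x$, then $w(\mathsf C)\ge\theta/(1100\sqrt{\log n})$.*

## 4 Approximating Tensor Trace Norm

Taking $\mathbf x$ to be a random rank-1 sign tensor gives the main result.

**Theorem 3.** *If $\mathsf C\supseteq\mathsf A$ has a lift of size $N\ge2$, then*
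$$w(\mathsf C)\ \ge\ \beta(N):=\frac{n^{1/4}}{2600\,\sqrt{\log n}\;(15\log N)^{(K-2)/4}}.$$

Suppose $K$ is even, all $d_k=d$, and $2d^K\le N\le2d^{Kd}$. Choose the largest $\ell$ with $2d^{K\ell}\le N$, so that $\ell=\Theta(\log N/\log d)$. Then (2) gives a relaxation of width $O(\beta(N)(\log d)^{(K+2)/4})$. Theorem 3 is thus sharp up to a power of $\log d$ throughout this range. For odd $K$ as well, its exponents agree with those of the known sum-of-squares certificates for random tensors [8].

The first consequence concerns the oracle of [1].

**Corollary 1.** *Let all $d_k=d$. If $\mathsf C$ has a lift of size $N\ge2$ and $\alpha\mathsf B\subseteq\mathsf C\subseteq\mathsf B$, then*
$$\alpha\le2600\,K^{3/2}\sqrt{\log d}\,\Big(\frac{15\log N}{d}\Big)^{(K-2)/4}.$$

For constant $\alpha$ this forces $\log N=\Omega(d/(\log d)^{2/(K-2)})$. Example 1, with nets of the spheres as vertices, achieves any constant $\alpha<1$ with $\log N=O(d)$. So for constant accuracy the polytopal scheme has the optimal $\log N$, up to a power of $\log d$.

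The next consequence does not assume that the regularizer approximates the trace norm.

**Corollary 2.** *Let $\kappa$ be any norm on tensors whose unit ball has a lift of size $N$, and put $b=\beta(N+n+1)$. There is $\mathcal X^\star\in\mathsf A$ with the following property. If $\Phi\in\mathbb R^{m\times n}$ has i.i.d. standard normal entries and $1\le m\le b^2/16$, then with probability at least $1-e^{-b^2/32}$ the tensor $\mathcal X^\star$ is not a solution of*
$$\min\{\kappa(\mathcal W):\ \Phi\mathcal W=\Phi\mathcal X^\star\}.$$

For equal dimensions and polynomial $N$, the threshold is $\Omega((d/\log d)^{K/2})$. This covers weighted sums and infimal convolutions of trace norms of unfoldings, as well as the norm whose unit ball is the set in Example 1.

Earlier bounds for general semidefinite programs are mostly stated for *separable states*. These are the convex combinations of $\mathbf u\mathbf u^*\boxtimes\mathbf v\mathbf v^*$ with $\mathbf u,\mathbf v$ complex unit vectors. The case $K=4$ of Theorem 3 allows a direct comparison.

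**Corollary 3.** *Let $d\ge2$ and let $\mathsf S$ be the separable states on $\mathbb C^{2d}\otimes\mathbb C^{2d}$. Suppose a set $\mathsf C\supseteq\mathsf S$ of Hermitian matrices has a lift of size $N$, and each of its points is within $a>0$ of $\mathsf S$ in matrix trace norm. Then $\log N\ge c\min\{a^{-2},d\}/\log d$ for a universal constant $c>0$.*

## 5 Comparison with Existing Lower Bounds

**General semidefinite programs.** Lee, Raghavendra and Steurer [9] introduced the strategy of replacing a positive semidefinite factor by a low-degree square. Their approximation is made against a fixed test, and its degree grows polynomially with the inverse error. Theorem 1 has logarithmic dependence on the error, at the price of smoothing.

Harrow, Natarajan and Wu [10] applied [9] to separable states. The strongest such result that we know is due to Gharibian, Hecht and Rudolph [11]. For small $a$ and every $\gamma<2/7$, they prove $\log N=\Omega(\min\{a^{-1/3},d^\gamma\}\log d)$, and they ask whether the two exponents can be improved. Corollary 3 raises them from $1/3$ and $2/7$ to $2$ and $1$. It is stronger once $a=o((\log d)^{-6/5})$, but gives nothing for constant $a$.

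**Particular relaxations.** Mu et al. [4] proved a measurement lower bound for sums of trace norms of the mode unfoldings. Lower bounds for the sum-of-squares hierarchy are known for random tensors [12, 13] and for tensor completion [14]. They identify the scales $d^{K/4}$ and $d^{K/2}$ for that hierarchy. Theorem 3 holds for every lift, and at even order it determines the tradeoff with size up to a power of $\log d$.

**Conditional hardness.** Tang, Han and Zhang [15] derive the approximation exponent $(K-2)/4$ for deterministic polynomial time algorithms from a low-degree conjecture. Corollary 1 is restricted to semidefinite lifts, but it is unconditional and applies at all sizes.

**Borrowed techniques.** Evaluating a truncated certificate on a planted objective is a form of pseudo-calibration [16, 12], which was used against general linear programs in [17]. Condition (3) is the overlap formula for the low-degree likelihood ratio [18], with absolute values inserted. The induction in Theorem 1 follows the pattern of matrix-valued hypercontractivity [19], which rests on the uniform convexity of Schatten norms [20]. Lemma 2 below combines the factorization of [21] with rescaling as in [22]. To our knowledge, the square root step (Lemma 1) and Theorem 1 are new.

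## 6 Conclusion

Polynomial size semidefinite relaxations cannot retain the width or the sample efficiency of the tensor trace norm. At even order, they improve on the $O(d^{K/4})$ width of the balanced unfolding by at most logarithmic factors.

Our sharpness claims concern width and rank-1 recovery at even order, and size at constant accuracy. We do not construct a polynomial size relaxation attaining the factor in Corollary 1. The results also do not cover nonconvex local search, and Corollary 2 treats Gaussian measurements rather than sampled entries.

## References

[1] H. Cheng, Y. Yu, X. Zhang, E. Xing, D. Schuurmans. Scalable and sound low-rank tensor learning. *AISTATS*, 2016.

[2] S. Friedland, L.-H. Lim. Nuclear norm of higher-order tensors. *Math. Comp.*, 2018.

[3] S. He, H. Hu, B. Jiang, Z. Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219.

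[4] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.

[5] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

[6] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.

[7] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[8] V. Bhattiprolu, V. Guruswami, E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. *APPROX/RANDOM*, 2017.

[9] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[10] A. Harrow, A. Natarajan, X. Wu. Limitations of semidefinite programs for separable states and entangled games. *Comm. Math. Phys.*, 2019.

[11] S. Gharibian, C. Hecht, D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033.

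[12] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.

[13] A. Potechin, G. Rajendran. Sub-exponential time sum-of-squares lower bounds for principal components analysis. *NeurIPS*, 2022.

[14] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[15] R. Tang, Y. Han, A. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

[16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

[17] J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

[18] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

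[19] A. Ben-Aroya, O. Regev, R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.

[20] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[21] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

[22] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.

[23] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[25] R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.

[26] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

## A Proofs omitted in Section 3

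We use four standard facts.

- **Löwner–Heinz** [23]. On positive definite matrices, $Z\mapsto Z^s$ preserves the order $\preceq$ for $0\le s\le1$ and reverses it for $-1\le s\le0$.
- **Daleckii–Krein** [23]. If $A=\mathrm{diag}(a_i)\succ0$, $B$ is symmetric and $f$ is smooth on $(0,\infty)$, then $\frac{d}{dt}f(A+tB)|_{t=0}$ has entries $\frac{f(a_i)-f(a_j)}{a_i-a_j}B_{ij}$. The quotient means $f'(a_i)$ when $a_i=a_j$.
- **Bonami** [24]. A scalar function of degree at most $k$ on the cube satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$. Minkowski's inequality, applied to the sum of squared entries, extends this to matrix functions.
- **Khinchin–Kahane** [25]. Every seminorm $s$ on $\mathbb R^n$ satisfies $\|s\|_{L^2}\le\sqrt2\,\|s\|_{L^1}$.

We start with a single variable. For $\mathbf y\in\{\pm1\}^n$, define the $2^nN\times N$ matrix
$$J_N(\mathbf y)=\begin{pmatrix}1\\y_1/6\end{pmatrix}\boxtimes\cdots\boxtimes\begin{pmatrix}1\\y_n/6\end{pmatrix}\boxtimes I_N.$$

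**Lemma 1.** *Let $1<r\le2$ and $\rho=\sqrt{r-1}/101$. If $A+B$ and $A-B$ belong to $\mathbb S_+^N$, then there is $H\in\mathbb S_+^{2N}$ such that*
$$J_N(y)^\top HJ_N(y)=A+\rho yB\quad(y=\pm1),\qquad \operatorname{tr}H^r\le\tfrac12\operatorname{tr}(A+B)^r+\tfrac12\operatorname{tr}(A-B)^r.$$

*Proof.* Both $A+B$ and $A-B$ vanish on the kernel of $A$. Restricting to the range of $A$, we may assume $A\succ0$. For $|t|<1$ put $A_t=A+tB$, so that
$$(1-|t|)A\preceq A_t\preceq(1+|t|)A.$$
Let $\Lambda_t$ be the positive definite operator $Z\mapsto A_tZ+ZA_t$ on matrices. In an eigenbasis of $A_t$, with eigenvalues $a_i$, define
$$\psi(t):=\langle B,\Lambda_t^{r-2}B\rangle=\sum_{i,j}(a_i+a_j)^{r-2}B_{ij}^2.$$
Since $(1-|t|)\Lambda_0\preceq\Lambda_t\preceq(1+|t|)\Lambda_0$, Löwner–Heinz gives
$$\psi(t)\ge\tfrac12\psi(0)\quad(|t|<1),\qquad\psi(t)\le2^{2-r}\psi(0)\quad(|t|\le\tfrac12).\tag{4}$$

We first bound the right-hand side of the claimed inequality from below. Let $\phi(t)=\operatorname{tr}A_t^r$, which extends continuously to $[-1,1]$. We have $\phi'(t)=r\operatorname{tr}(A_t^{r-1}B)$. By Daleckii–Krein, the mean value theorem and (4),
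$$\phi''(t)=r\sum_{i,j}\frac{a_i^{r-1}-a_j^{r-1}}{a_i-a_j}B_{ij}^2\ \ge\ r(r-1)\psi(t)\ \ge\ \frac{r(r-1)}2\psi(0).$$
Therefore
$$\tfrac12\phi(1)+\tfrac12\phi(-1)-\operatorname{tr}A^r\ge\frac{r(r-1)}4\psi(0).\tag{5}$$

Next we construct $H$. Put $S_t=A_t^{1/2}$ and
$$U=\tfrac12(S_\rho+S_{-\rho}),\qquad V=\tfrac12(S_\rho-S_{-\rho}),\qquad H=\begin{pmatrix}U&6V\end{pmatrix}^\top\begin{pmatrix}U&6V\end{pmatrix}.$$
Then $J_N(y)^\top HJ_N(y)=(U+yV)^2=A+\rho yB$. Averaging over $y$ gives $U^2+V^2=A$. The nonzero eigenvalues of $H$ are those of
$$\tilde A:=U^2+36V^2=A+35V^2\preceq36A.$$

In an eigenbasis of $A_t$, the derivative $\dot S_t$ has entries $B_{ij}/(\sqrt{a_i}+\sqrt{a_j})$. Hence
$$\operatorname{tr}(A_t^{r-1}\dot S_t^2)=\sum_{i,j}\frac{a_i^{r-1}B_{ij}^2}{(\sqrt{a_i}+\sqrt{a_j})^2}\le\psi(t).\tag{6}$$
Moreover $V=\frac12\int_{-\rho}^\rho\dot S_t\,dt$ and $\operatorname{tr}(A^{r-1}V^2)=\|A^{(r-1)/2}V\|_{\mathsf F}^2$. We obtain
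$$\begin{aligned}
\operatorname{tr}H^r-\operatorname{tr}A^r
&\le r\operatorname{tr}\big(\tilde A^{r-1}(\tilde A-A)\big)&&\text{(convexity of }Z\mapsto\operatorname{tr}Z^r)\\
&\le35\cdot36\,r\operatorname{tr}(A^{r-1}V^2)&&(\tilde A\preceq36A,\text{ Löwner–Heinz})\\
&\le1260\,r\rho^2\max_{|t|\le\rho}\operatorname{tr}(A^{r-1}\dot S_t^2)&&\text{(triangle inequality)}\\
&\le1260\,r\rho^2\,2^{r-1}\max_{|t|\le\rho}\psi(t)&&(A\preceq2A_t,\text{ Löwner–Heinz, (6)})\\
&\le2520\,r\rho^2\psi(0)&&\text{(inequality (4))}\\
&\le\frac{r(r-1)}4\psi(0)&&(101^2>4\cdot2520).
\end{aligned}$$
Comparing with (5) completes the proof. □

*Proof of Theorem 1.* Let $r=1+1/\log n\in(1,2]$, so that $\rho=\sqrt{r-1}/101$. Keep $r$ and $\rho$ fixed. We claim that for all $j$ and $N$ and every $Q:\{\pm1\}^j\to\mathbb S_+^N$, there is $H\in\mathbb S_+^{2^jN}$ with
$$T_\rho Q(\mathbf y)=J_N(\mathbf y)^\top HJ_N(\mathbf y),\qquad\operatorname{tr}H^r\le\mathbb E\operatorname{tr}Q(\mathbf y)^r.\tag{7}$$

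We use induction on $j$, the case $j=0$ being trivial. Write $\mathbf y=(\mathbf z,y_j)$ and $Q(\mathbf y)=A(\mathbf z)+y_jB(\mathbf z)$. For each $\mathbf z$, Lemma 1 gives $Q'(\mathbf z)\in\mathbb S_+^{2N}$ with
$$J_N(y_j)^\top Q'(\mathbf z)J_N(y_j)=A(\mathbf z)+\rho y_jB(\mathbf z),$$
and $\mathbb E\operatorname{tr}Q'(\mathbf z)^r\le\mathbb E\operatorname{tr}Q(\mathbf y)^r$. Apply $T_\rho$ in the variables $\mathbf z$ to this identity. By linearity,
$$J_N(y_j)^\top\,T_\rho Q'(\mathbf z)\,J_N(y_j)=T_\rho Q(\mathbf y).$$
The induction hypothesis for $Q'$, together with $J_{2N}(\mathbf z)J_N(y_j)=J_N(\mathbf y)$, proves (7).

Now take $j=n$ and let $M=\|\operatorname{tr}Q\|_{L^2}$. Since $\operatorname{tr}Q^r\le(\operatorname{tr}Q)^r$ and $r\le2$, we have $(\operatorname{tr}H^r)^{1/r}\le M$. Set $F(\mathbf y)=H^{1/2}J_N(\mathbf y)$, so that $T_\rho Q=F^\top F$ on $\{\pm1\}^n$. Let $F_k$ be the homogeneous part of $F$ of degree $k$.

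The block rows of $J_N(\mathbf y)$ are $6^{-|S|}\mathbf y^SI_N$ for $S\subseteq[n]$. Let $P_k$ be the coordinate projection onto the blocks with $|S|=k$, which has rank at most $Nn^k$. Hölder's inequality for Schatten norms and $1-1/r\le1/\log n$ give
$$\|F_k\|_{L^2}^2=36^{-k}\operatorname{tr}(HP_k)\le36^{-k}(Nn^k)^{1-1/r}M\le(e/36)^kNM.$$
By Bonami's inequality,
$$\|F_k\|_{L^4}\le(3e/36)^{k/2}\sqrt{NM}\le2^{-k}\sqrt{NM}.$$

Take $R=\sum_{k\le D}F_k$. Then $\|F\|_{L^4}$ and $\|R\|_{L^4}$ are at most $2\sqrt{NM}$, while $\|F-R\|_{L^4}\le2^{-D}\sqrt{NM}$. Since
$$F^\top F-R^\top R=F^\top(F-R)+(F-R)^\top R,$$
the Cauchy–Schwarz inequality bounds its $L^2$ norm by $4NM2^{-D}$. □

Theorem 2 requires two more lemmas.

**Lemma 2.** *Let $\mathsf C\subseteq\mathbb R^n$ be bounded, have at least two points, and have a lift of size $N$. Let $\mathsf X\subseteq\mathsf C$ be finite, and put $h(\mathbf y)=\sup_{\mathbf x\in\mathsf C}\langle\mathbf y,\mathbf x\rangle$. There are $P(\mathbf x),Q(\mathbf y)\in\mathbb S_+^N$, for $\mathbf x\in\mathsf X$ and $\mathbf y\in\{\pm1\}^n$, such that*
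$$h(\mathbf y)-\langle\mathbf y,\mathbf x\rangle=\langle P(\mathbf x),Q(\mathbf y)\rangle,\qquad\operatorname{tr}P(\mathbf x)\le N,\qquad\operatorname{tr}Q(\mathbf y)\le h(\mathbf y)+h(-\mathbf y).\tag{8}$$

*Proof.* Write $\mathsf C=\pi(\mathbb S_+^N\cap\mathsf L)$ and let $Z_0$ be a feasible matrix of maximal rank. Its range contains the range of every feasible matrix. Restricting to this range, and padding with zeros at the end, we may assume $Z_0\succ0$.

For each $\mathbf x\in\mathsf X$ choose a feasible $P(\mathbf x)$ with $\pi(P(\mathbf x))=\mathbf x$. Let $Z_*$ maximize the determinant over the convex hull of $Z_0$ and these matrices. After the change of variables $Z\mapsto Z_*^{-1/2}ZZ_*^{-1/2}$, we have $Z_*=I$. First-order optimality gives $\operatorname{tr}(P(\mathbf x)-I)\le0$.

The program defining $h(\mathbf y)$ is strictly feasible and has a finite value, so its dual is attained with no gap. Thus some $Q(\mathbf y)\succeq0$ satisfies
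$$h(\mathbf y)-\langle\mathbf y,\pi(Z)\rangle=\langle Z,Q(\mathbf y)\rangle\qquad\text{for all }Z\in\mathsf L.$$
Taking $Z=P(\mathbf x)$ gives the identity in (8). Taking $Z=I$ gives the bound on $\operatorname{tr}Q(\mathbf y)$, because $\pi(I)\in\mathsf C$. □

**Lemma 3.** *Under (3), every scalar or matrix multilinear polynomial $f$ of degree at most $q$ satisfies $\mathbb E\|f(\theta\mathbf x)\|_{\mathsf F}\le\sqrt2\,\|f\|_{L^2}$.*

*Proof.* Choose $Y(\mathbf x)$ with $\|Y(\mathbf x)\|_{\mathsf F}\le1$ and $\langle Y(\mathbf x),f(\theta\mathbf x)\rangle=\|f(\theta\mathbf x)\|_{\mathsf F}$. By Cauchy–Schwarz,
$$\mathbb E\|f(\theta\mathbf x)\|_{\mathsf F}=\sum_{|S|\le q}\theta^{|S|}\big\langle\hat f_S,\mathbb E[\mathbf x^SY(\mathbf x)]\big\rangle\le\|f\|_{L^2}\Big(\sum_{|S|\le q}\theta^{2|S|}\big\|\mathbb E[\mathbf x^SY(\mathbf x)]\big\|_{\mathsf F}^2\Big)^{1/2}.$$
Each set of size $k$ has $k!$ orderings, and tuples with repeated indices contribute nonnegative terms. Hence
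$$\begin{aligned}
\sum_{|S|=k}\big\|\mathbb E[\mathbf x^SY(\mathbf x)]\big\|_{\mathsf F}^2
&\le\frac1{k!}\sum_{i_1,\dots,i_k}\big\|\mathbb E[x_{i_1}\cdots x_{i_k}Y(\mathbf x)]\big\|_{\mathsf F}^2\\
&=\frac1{k!}\,\mathbb E\big[\langle\mathbf x,\mathbf x'\rangle^k\langle Y(\mathbf x),Y(\mathbf x')\rangle\big]\ \le\ \frac{\mathbb E|\langle\mathbf x,\mathbf x'\rangle|^k}{k!}.
\end{aligned}$$
Now apply (3). □

*Proof of Theorem 2.* An unbounded set has infinite width, so assume $\mathsf C$ is bounded. Apply Lemma 2 to the support of $\mathbf x$. The function $s(\mathbf y)=h(\mathbf y)+h(-\mathbf y)$ is a seminorm, and $0\le h\le s$ because $\mathbf 0\in\mathsf C$.

Conditioning a Gaussian vector on its signs and using Jensen's inequality gives $\mathbb Eh(\mathbf y)\le\sqrt{\pi/2}\,w(\mathsf C)$. By Khinchin–Kahane,
$$M:=\|s\|_{L^2}\le2\sqrt2\,\mathbb Eh(\mathbf y)\le2\sqrt\pi\,w(\mathsf C).\tag{9}$$

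Apply Theorem 1 to $Q$ with $D=q/2$, so that $2^D\ge4N^2$. Since $\operatorname{tr}Q\le s$, we get $T_\rho Q=R^\top R+\Delta$ with $\|\Delta\|_{L^2}\le M/N$.

Let $\Pi$ be the orthogonal projection onto functions of degree at most $q$ on $\{\pm1\}^n$. It fixes $R^\top R$ and all linear functions. Fix $\mathbf x$ in the support and apply $\Pi T_\rho$, in the variable $\mathbf y$, to the identity in (8). For every $\mathbf y\in\{\pm1\}^n$,
$$(\Pi T_\rho h)(\mathbf y)-\rho\langle\mathbf y,\mathbf x\rangle-\langle P(\mathbf x),(\Pi\Delta)(\mathbf y)\rangle=\langle P(\mathbf x),R(\mathbf y)^\top R(\mathbf y)\rangle\ge0.$$

The left-hand side is a multilinear polynomial in $\mathbf y$ that is nonnegative at the vertices of $[-1,1]^n$. It is therefore nonnegative on the whole cube. Evaluate it at $\theta\mathbf x$, and use $\|\mathbf x\|_2=1$ and $\|P(\mathbf x)\|_{\mathsf F}\le\operatorname{tr}P(\mathbf x)\le N$. Averaging over $\mathbf x$ gives
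$$\begin{aligned}
\rho\theta&\le\mathbb E\,|(\Pi T_\rho h)(\theta\mathbf x)|+N\,\mathbb E\|(\Pi\Delta)(\theta\mathbf x)\|_{\mathsf F}\\
&\le\sqrt2\,\big(\|\Pi T_\rho h\|_{L^2}+N\|\Pi\Delta\|_{L^2}\big)&&\text{(Lemma 3)}\\
&\le2\sqrt2\,M&&(\Pi\text{ and }T_\rho\text{ are contractions})\\
&\le4\sqrt{2\pi}\,w(\mathsf C)&&\text{(inequality (9))}.
\end{aligned}$$
The theorem follows from $101\cdot4\sqrt{2\pi}<1100$. □

## B Proofs omitted in Section 4

*Proof of Theorem 3.* Let $\mathbf x=\mathbf u_1\otimes\cdots\otimes\mathbf u_K$, where the $\mathbf u_j$ are independent and uniform on $\{\pm d_j^{-1/2}\}^{d_j}$. The convex set $\mathsf C$ contains $\mathbf 0$ and the support of $\mathbf x$.

For $k\ge1$ we have $\mathbb E|\langle\mathbf u_j,\mathbf u_j'\rangle|^k\le(k/d_j)^{k/2}$. This is Cauchy–Schwarz for $k=1$, and Bonami's inequality in degree one for $k\ge2$. By independence,
$$\mathbb E|\langle\mathbf x,\mathbf x'\rangle|^k\le(k^K/n)^{k/2}.$$

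With $q$ as in Theorem 2, set $\theta^2=\sqrt n/(2e\,q^{K/2-1})$. The entries of $\theta\mathbf x$ have absolute value $\theta/\sqrt n\le1$. For $1\le k\le q$, the bound $k!\ge(k/e)^k$ gives
$$\frac{\theta^{2k}}{k!}\,\mathbb E|\langle\mathbf x,\mathbf x'\rangle|^k\le\Big(\frac{e\,\theta^2k^{K/2-1}}{\sqrt n}\Big)^k\le2^{-k}.$$
Thus (3) holds and Theorem 2 applies. Finally, $q\le4\log_2N+6\le15\log N$ and $1100\sqrt{2e}<2600$. □

*Proof of Corollary 1.* We may assume $\alpha>0$. The set $\alpha^{-1}\mathsf C$ contains $\mathsf A$ and lies in $\alpha^{-1}\mathsf B$. Theorem 3 and (1) give $\beta(N)\le K\sqrt d/\alpha$. Substitute $n=d^K$. □

*Proof of Corollary 2.* Let $\mathcal X^\star$ maximize $\kappa$ over $\mathsf A$, and scale $\kappa$ so that $\kappa(\mathcal X^\star)=1$. The set
$$\mathsf C=\{\mathcal W:\kappa(\mathcal W)\le1,\ \|\mathcal W\|_{\mathsf F}\le1\}$$
contains $\mathsf A$ and has a lift of size $N+n+1$. By Theorem 3, $\mathsf T=\mathsf C-\mathcal X^\star$ has width at least $b$. It lies in the Frobenius ball of radius 2. Define
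$$\xi(\Phi)=\min_{\|\mathbf z\|_2=1}\ \max_{\mathcal W\in\mathsf T}\ \langle\mathbf z,\Phi\mathcal W\rangle.$$

For a compact $\mathsf T$ in the ball of radius $\varrho$, Gordon's minimax inequality [26] gives $\mathbb E\xi\ge w(\mathsf T)-\varrho\sqrt m$. Here this yields $\mathbb E\xi\ge b/2$. The function $\xi$ is 2-Lipschitz in $\Phi$, so Gaussian concentration gives $\Pr(\xi\le0)\le e^{-b^2/32}$.

When $\xi>0$, the compact convex set $\Phi\mathsf T$ contains a neighborhood of the origin. Hence $\Phi\mathcal W=(1+\varepsilon)\Phi\mathcal X^\star$ for some $\mathcal W\in\mathsf C$ and $\varepsilon>0$. The tensor $\mathcal W/(1+\varepsilon)$ is feasible, and its $\kappa$-norm is less than $\kappa(\mathcal X^\star)$. □

*Proof of Corollary 3.* Map a Hermitian matrix $Z$ on $\mathbb C^{2d}\otimes\mathbb C^{2d}$ to the real order-4 tensor
$$\Gamma(Z)_{ijkl}=4\operatorname{Re}Z_{(i,k),(d+j,d+l)},\qquad i,j,k,l\in[d].$$
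Split two unit vectors into halves, $\mathbf u=(\mathbf u_1,\mathbf u_2)$ and $\mathbf v=(\mathbf u_3,\mathbf u_4)$. Then
$$\Gamma(\mathbf u\mathbf u^*\boxtimes\mathbf v\mathbf v^*)=4\operatorname{Re}(\mathbf u_1\otimes\bar{\mathbf u}_2\otimes\mathbf u_3\otimes\bar{\mathbf u}_4).$$
Real halves of norm $1/\sqrt2$ produce every element of $\mathsf A$. In general the real part is a sum of eight real rank-1 tensors, each of norm at most $\prod_j\|\mathbf u_j\|_2\le1/4$. So $\mathsf A\subseteq\Gamma(\mathsf S)\subseteq8\mathsf B$.

Let $G$ be the $d^2\times d^2$ unfolding of a Gaussian tensor $\mathcal G$, with rows indexed by modes 1 and 3. Then $|\langle\mathcal G,\Gamma(Z)\rangle|\le4\|G\|_2\|Z\|_{\rm tr}$ and $\mathbb E\|G\|_2\le2d$. Together with (1), this gives $w(\Gamma(\mathsf C))\le32\sqrt d+8ad$.

The set $\Gamma(\mathsf C)$ contains $\mathsf A$ and has a lift of size $N$, where necessarily $N\ge2$. Theorem 3 with $K=4$ yields
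$$\frac{d}{2600\sqrt{60\log d\,\log N}}\le32\sqrt d+8ad.$$
Rearranging proves the claim. □
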